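# How many irrelevant regressors can the total sensitivity index rank first? A worst-case threshold at condition number $7+4\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Paruolo and Saltelli order the regressors of a linear model by the total sensitivity index of BIC over all submodels. This paper bounds the number of irrelevant regressors that the exact index can place ahead of all $r$ true ones, in the large-sample limit, when the correlation matrix of the regressors has condition number at most $\kappa>1$. The worst case is of order $r$ if $\kappa<7+4\sqrt3$, and grows at least as a higher power of $r$ if $\kappa>7+4\sqrt3$. The exponent stays below 2 and tends to 2 as $\kappa\to\infty$. For the first-order index the worst case is of order $r$ for every $\kappa$.

## 1. Introduction

Many procedures for model selection first order the regressors and then search along the ordering. The order may come from $t$-ratios, see Hoover and Perez (1999), from marginal correlations, see Fan and Lv (2008), or from the fit of random submodels, see e.g. Mielniczuk and Teisseyre (2014) and Tian and Feng (2021). Its usefulness depends on how early the true regressors appear.

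Becker, Paruolo and Saltelli (2014), hereafter BPS, brought global sensitivity analysis (GSA) to this problem; see also Becker et al. (2021). They treat BIC as a function of the inclusion indicators and rank regressors by the total sensitivity index $S_T$ of Homma and Saltelli (1996). They prefer it to the first-order index of Sobol' (1993) because it accounts for interactions. Their theorem states that $S_T$ separates true from irrelevant regressors in large samples when the two groups are uncorrelated. They note that other covariance structures can reverse the order, without quantifying by how much.

It is well known that importance measures which average over submodels can reward a correlated but irrelevant variable, see e.g. Grömping (2007) and Reyero-Lobo et al. (2025). Vannucci (2026) gives a numerical instance for an index based on inclusion indicators. For marginal screening the *number* of such variables is also understood: Fan and Song (2010, Theorem 5) bound the size of the retained set in terms of the largest eigenvalue of the covariance matrix. We are not aware of a corresponding upper or lower bound for $S_T$.

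This paper therefore asks: "If collinearity is bounded, how far down the $S_T$ ordering can the first true regressor be?" Let $r$ be the number of true regressors, and let $\kappa$ bound the condition number of the correlation matrix. For exact indices in the large-sample limit, the worst case changes at

$$\kappa_*=7+4\sqrt3\approx13.93 .$$

Below $\kappa_*$, at most a constant multiple of $r$ irrelevant regressors can come first. This holds whatever the coefficients, the noise level and the number of candidates. Above $\kappa_*$, we construct designs in which $r^{1+\eta}$ irrelevant regressors come first, with $\eta>0$, and $\eta$ can be taken close to 1 when $\kappa$ is large. In these designs the canonical correlation between true and irrelevant regressors may even tend to zero as $r$ grows. The first-order index has no such threshold.

The constant comes from a balance between two effects. Each additional order of interaction among the indicators is damped, in mean square, by $\rho^2$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The total index depends on fourth moments, and the squared $L^4$ norm can gain a factor 3 per order. The threshold solves $3\rho^2=1$. The main work is to show that a correlation matrix can realize the full factor 3.

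Several tools are borrowed. The series with ratio $\rho$ is a matrix version of the expansion of Eyre and Milton (1999) for composite conductors. The factor 3 is that of the hypercontractive inequality of Bonami (1970). Rossignol (2016) proved the related fact that effective resistances of bounded-contrast random networks are dominated by low-order interactions. Our first construction imitates a multiplicative cascade, see Kahane and Peyrière (1976), and the second uses standard arguments for networks on trees, see Lyons and Peres (2016).

Section 2 defines the problem and Section 3 describes the designs. Section 4 states the results, and Section 5 concludes. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2. Problem definition

This section introduces the designs, the indices and the measure of performance.

### 2.1. Regression designs

Consider the model

$$y=x'\beta+\varepsilon .$$

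Here $x$ is $p\times1$, with mean zero, unit variances and positive definite correlation matrix $\Sigma$. The error has mean zero and variance $\sigma^2>0$, and is uncorrelated with $x$. The triple $(\Sigma,\beta,\sigma^2)$ is called a *design*. The true regressors form the set $\mathbb T=\{i:\beta_i\ne0\}$, and the irrelevant ones form its complement $\mathbb M$.

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for a vector of ones. The condition number is the ratio of the largest to the smallest eigenvalue. For $r\ge1$, $\kappa>1$ and $0\le\tau\le1$, let $\mathcal D(r,\kappa,\tau)$ be the class of designs, with $p$ arbitrary, such that

- $\mathbb T$ has $r$ elements;
- $\Sigma$ has condition number at most $\kappa$;
- the largest canonical correlation $\|\Sigma_{\mathbb{MM}}^{-1/2}\Sigma_{\mathbb{MT}}\Sigma_{\mathbb{TT}}^{-1/2}\|$ is at most $\tau$.

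The theorem of BPS concerns $\tau=0$. For $\tau=1$ the last condition is void.

### 2.2. Sensitivity measures

A submodel is a vector $\gamma\in\{0,1\}^p$ of inclusion indicators. Let $\gamma^{(i,0)}$ and $\gamma^{(i,1)}$ be obtained from $\gamma$ by setting its $i$-th entry to 0 and to 1. The symbols $\mathbb P$, $\mathbb E$ and $\|f\|_s=(\mathbb E|f|^s)^{1/s}$ refer to the uniform distribution of $\gamma$.

Given $n$ observations, BIC is $q(\gamma)=\log\hat\sigma^2_\gamma+\mathbf 1'\gamma\,\log(n)/n$, where $\hat\sigma_\gamma^2$ is the mean squared residual. Let $V$ be the variance of $q$ over submodels. The first-order and total indices are

$$S_i=\frac{\big(\mathbb E[q(\gamma^{(i,0)})-q(\gamma^{(i,1)})]\big)^2}{4V},\qquad
S_{Ti}=\frac{\mathbb E\big[(q(\gamma^{(i,0)})-q(\gamma^{(i,1)}))^2\big]}{4V}.$$

Let $\sigma^2_\gamma$ be the population residual variance. For real $s\ge1$ define

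$$D_i(\gamma)=\log\frac{\sigma^2_{\gamma^{(i,0)}}}{\sigma^2_{\gamma^{(i,1)}}}\ge0,\qquad \mu_{s,i}=\|D_i\|_s .$$

Fix the design and suppose that sample second moments converge in probability to their population values. There are finitely many submodels, so

$$4VS_i\overset p\to\mu_{1,i}^2,\qquad 4VS_{Ti}\overset p\to\mu_{2,i}^2 .$$

Hence $s=1$ gives the limiting first-order ordering and $s=2$ gives the limiting $S_T$ ordering. Strict inequalities between the limits hold in the sample with probability tending to one. All results below concern these limits.

### 2.3. A measure of performance

The *false start* of an ordering is the number of irrelevant regressors that precede every true one:

$$L_s=\#\Big\{j\in\mathbb M:\ \mu_{s,j}>\max_{i\in\mathbb T}\mu_{s,i}\Big\}.$$

Let $\bar L_s(r,\kappa,\tau)$ be its supremum over $\mathcal D(r,\kappa,\tau)$, and put $\bar L_s(r,\kappa)=\bar L_s(r,\kappa,1)$.

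BPS assess an ordering by its relative covering size $\delta$. This is the length of the shortest initial segment containing $\mathbb T$, divided by $r$. Clearly $\delta\ge1+L_s/r$.

## 3. Unfavourable designs

This section describes the designs behind the lower bounds. Each consists of a block of irrelevant regressors, attached to $r$ true regressors of equal strength.

### 3.1. Blocks

A *block* is a pair $(\Omega,g)$ with $\Omega$ positive definite and $g'\Omega^{-1}g\le1$. One may think of $\Omega$ as the covariance matrix of some regressors, and of $g$ as their covariance with a target of unit variance. The variance explained by submodel $\gamma$, and its increments, are

$$F(\gamma)=g_\gamma'\Omega_{\gamma\gamma}^{-1}g_\gamma\in[0,1],\qquad \partial_jF=F(\gamma^{(j,1)})-F(\gamma^{(j,0)}). \tag{1}$$

Rescaling individual regressors does not change $F$. After rescaling $\Omega$ to unit diagonal, we form, for $0<\epsilon<1$, the design

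$$\Sigma=\begin{pmatrix}I_r&\epsilon r^{-1/2}\mathbf 1g'\\ \epsilon r^{-1/2}g\mathbf 1'&\Omega\end{pmatrix},\qquad
\beta=\begin{pmatrix}\mathbf 1\\0\end{pmatrix},\qquad\sigma^2=r. \tag{2}$$

The true regressors are mutually uncorrelated, and the population $R^2$ is $1/2$.

### 3.2. The cascade

Call $(U,\psi)$ a *cell* if $U$ is symmetric with eigenvalues in $\{0,1,-1\}$, $|\psi|=1$ and $U\psi=0$. For $0<\rho<1$, a cell defines the block

$$\Omega=(I+\rho U)^{-1}(I-\rho U),\qquad g=\psi . \tag{3}$$

Indeed $\Omega\psi=\psi$, so $g'\Omega^{-1}g=1$.

Fix an integer $m\ge2$ and $0<b<1$. Put $a=\sqrt{(1-b^2)/2}$ and

$$h=\begin{pmatrix}b\\a\\a\end{pmatrix},\qquad H=\begin{pmatrix}0&a&-a\\a&-b&0\\-a&0&b\end{pmatrix}.$$

Direct multiplication gives $|h|=1$, $Hh=0$ and $H^2=I-hh'$. The initial cell is

$$U_0=\begin{pmatrix}0&\Pi\\\Pi&0\end{pmatrix},\qquad\psi_0=\begin{pmatrix}m^{-1/2}\mathbf 1\\0\end{pmatrix},\qquad \Pi=I_m-\frac1m\mathbf 1\mathbf 1' .$$

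Cell $d+1$ consists of one new coordinate, with unit vector $e_0$, and of $2m$ copies of cell $d$, divided into two groups of $m$. Let $\phi_k$ be $m^{-1/2}$ times the sum of the copies of $\psi_d$ in group $k$, for $k=1,2$. Set

$$J=(e_0,\phi_1,\phi_2),\qquad U^\oplus=\operatorname{diag}(0,U_d,\dots,U_d),$$

$$U_{d+1}=JHJ'+U^\oplus,\qquad\psi_{d+1}=Jh. \tag{4}$$

Since $J'J=I_3$ and $U^\oplus J=0$, this is again a cell. The cascade is used to locate the threshold.

### 3.3. Noisy differences on a tree

Take the complete binary tree of depth $d+1$, with root $o$, and an integer $m\ge1$. Attach independent standard normal variables $\xi$ to all vertices and edges. Each edge $e$, from a parent $\nu$ to a child $\nu'$, carries the regressor

$$x_e=\xi_\nu-\xi_{\nu'}+m^{-3/2}\xi_e . \tag{5}$$

Let $\Omega$ be the covariance matrix of these regressors, and let $g$ be their covariance with $\xi_o$. This block is used for large $\kappa$.

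## 4. Results

This section gives bounds for every $s\ge1$ and then specializes them to the two indices. Throughout,

$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

### 4.1. Upper and lower bounds

**Theorem 1 (Upper bound).** *Let $\kappa>1$ and $1\le\alpha\le s$ satisfy*

$$\Big(\frac{2s}\alpha-1\Big)\rho(\kappa)^{2\alpha}<1. \tag{6}$$

*There is $C=C(\kappa,s,\alpha)$ such that every design in $\mathcal D(r,\kappa,\tau)$ satisfies*

$$\Big(\sum_{j\in\mathbb M}\mu_{s,j}^\alpha\Big)^{1/\alpha}\le C\tau^2\sum_{i\in\mathbb T}\mu_{1,i}. \tag{7}$$

*Consequently $\bar L_s(r,\kappa,\tau)\le(C\tau^2r)^\alpha$, also if ties are counted in the false start.*

At $\tau=0$, inequality (7) says that the limiting indices of irrelevant regressors vanish, as shown by BPS for $s=2$.

**Theorem 2 (Lower bounds).** *Let $\kappa>1$ and $s\ge1$. There are $c,C>0$, depending only on $\kappa$ and $s$, such that*

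$$\bar L_s(r,\kappa,\tau)\ge c(\tau^2r)^\alpha\qquad\text{whenever }\tau^2r\ge C,$$

*for each of the following exponents:*

1. *$\alpha=1$;*
2. *some $\alpha=\alpha(\kappa,s)>1$, provided $(2s-1)\rho(\kappa)^2>1$;*
3. *$\alpha=s/(1+72s\kappa^{-1/3})$, provided $\kappa\ge8$.*

*The bounds are achieved by designs of the form (2).*

When $\alpha>1$, one can let $\tau$ decrease as a small power of $r$ and still obtain a superlinear false start. Thus the zero correlation assumed by BPS cannot be replaced by a canonical correlation that merely tends to zero with $r$.

### 4.2. The threshold

**Theorem 3 (Total versus first-order index).** *Let $\kappa_*=7+4\sqrt3$. Fix $\kappa>1$ and let $r\to\infty$; constants may depend on $\kappa$.*

*(a) If $\kappa<\kappa_*$, then $\bar L_2(r,\kappa)=\Theta(r)$. If $\kappa=\kappa_*$, then $\bar L_2(r,\kappa)=r^{1+o(1)}$.*

*(b) If $\kappa>\kappa_*$, there is $\eta>0$ such that $\bar L_2(r,\kappa)\ge r^{1+\eta}$ for all large $r$.*

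*(c) If $\kappa\ge8$, then for all large $r$*

$$c\,r^{\,2-288\kappa^{-1/3}}\le\bar L_2(r,\kappa)\le C\,r^{\,2-2\kappa^{-1/2}}.$$

*(d) $\bar L_1(r,\kappa)=\Theta(r)$ for every $\kappa$. No $s>1$ has this property.*

*Proof.* The equation $3\rho(\kappa)^2=1$ means $\sqrt\kappa=2+\sqrt3$, that is, $\kappa=\kappa_*$.

Take $s=2$. Condition (6) holds with $\alpha=1$ when $\kappa<\kappa_*$, and with every $\alpha\in(1,2]$ when $\kappa=\kappa_*$. Together with Theorem 2(1), this gives (a). Part (b) follows from Theorem 2(2).

The lower bound in (c) follows from Theorem 2(3). For the upper bound take $\alpha=2-2\kappa^{-1/2}\in[1,2]$. Then $4/\alpha-1=1/\rho(\kappa)$, so (6) holds.

Finally, (6) always holds for $s=\alpha=1$, and Theorem 2(1) gives the matching lower bound. For $s>1$, Theorem 2(2) applies once $\kappa$ is large. ∎

### 4.3. Implications for the GSA algorithm

The threshold also applies to the covering size, provided the true regressors have comparable indices. Let $w=\min_{\mathbb T}\mu_{2,i}/\max_{\mathbb T}\mu_{2,i}$. By (7), for $\kappa<\kappa_*$ at most $Cr/w$ irrelevant regressors have an index as large as that of some true regressor. Hence $\delta\le1+C/w$. For $\kappa>\kappa_*$, the designs of Theorem 2 have $w=1$ and $\delta\ge r^\eta$ for large $r$.

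BPS estimate $S_T$ from $N$ random submodels, common to all regressors. Lemma 5 below shows that

$$\sum_{j\in\mathbb M}D_j\le16\kappa^6\tau^2\sum_{i\in\mathbb T}D_i$$

at every submodel. The root mean square of $N$ nonnegative numbers lies between their mean and $\sqrt N$ times their mean. Therefore the ordering by the root mean square of the $D_i$ over $N$ submodels has a false start of at most $16\kappa^6\tau^2\sqrt N\,r$. In the superlinear designs, with $r$ large relative to $N$, the exact index thus has a longer false start than its Monte Carlo estimate.

These results concern the $S_T$ ordering. The full algorithm of BPS also searches along the $t$-ratio ordering and can remove regressors at the end, so the theorems do not imply that it is inconsistent.

## 5. Conclusions

Below condition number $7+4\sqrt3$, the large-sample guarantee of BPS extends to correlated regressors as a linear bound on the false start. Above it no linear bound holds, and the worst case becomes nearly quadratic as the condition number grows. The first-order index can be estimated from the same evaluations of BIC, and it retains a linear bound at every condition number. In this worst-case sense, accounting for interactions makes the ordering polynomially worse.

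The threshold and the limiting exponent 2 are exact. The exponent at a given $\kappa>\kappa_*$ is not determined here, and our lower bounds on it are close to 1 for moderate $\kappa$. It also remains open where its distance from 2 lies between the orders $\kappa^{-1/2}$ and $\kappa^{-1/3}$.

## Appendix A: Proof of the upper bound

Lemma 4 expresses all increments of fit through one vector $\ell$. Lemma 5 expands $\ell$ in polynomials of the indicators, and Lemma 6 bounds the moments of each term. Theorem 1 then follows. Throughout, $z_i=2\gamma_i-1$ and $Z=\operatorname{diag}(z)$.

Let $\Omega$ be positive definite, let $g$ be any vector, and define $F$ and $\partial_jF$ by the formulas in (1). Let $u=u(\gamma)$ equal $\Omega_{\gamma\gamma}^{-1}g_\gamma$ on the included coordinates and zero elsewhere. The vector $v=g-\Omega u$ vanishes on the included coordinates. Put

$$\ell=u+v .$$

Thus $\ell_j$ is the regression coefficient of regressor $j$ when it is included, and its covariance with the residual when it is omitted.

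**Lemma 4 (Representation of increments).** *Suppose the eigenvalues of $\Omega$ lie in $[1/\lambda,\lambda]$, and let $K=(I+\Omega)^{-1}(I-\Omega)$. Then $\|K\|\le(\lambda-1)/(\lambda+1)$, and $\ell$ is the unique solution of*

$$\ell=(I+K)g+KZ\ell. \tag{8}$$

*Moreover $\ell_j^2/\lambda\le\partial_jF\le\lambda\ell_j^2$ for all $j$ and $\gamma$.*

*Proof.* The bound on $\|K\|$ follows from the spectral theorem, and it implies uniqueness. Multiply $v+\Omega u=g$ by $I+K$, and use $(I+K)\Omega=I-K$ and $Z\ell=u-v$. This gives (8).

Let $\omega_j$ be the partial variance of regressor $j$ given the other included regressors. It is the reciprocal of a diagonal entry of the inverse of a principal submatrix of $\Omega$, so it lies between the extreme eigenvalues of $\Omega$. Partitioned inversion gives

$$\partial_jF=v_j(\gamma^{(j,0)})^2/\omega_j=u_j(\gamma^{(j,1)})^2\,\omega_j, \tag{9}$$

which proves the last claim. ∎

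Now take a design in $\mathcal D(r,\kappa,\tau)$, and write $\lambda=\sqrt\kappa$ and $\rho=\rho(\kappa)$. Multiply all regressors by one constant, so that their covariance matrix $\Omega$ has eigenvalues in $[1/\lambda,\lambda]$, and rescale $\beta$ accordingly. The $D_i$ are unchanged. Lemma 4 applies with $g=\Omega\beta$, and $\sigma_\gamma^2=\operatorname{var}(y)-F(\gamma)$. Elementary bounds on the logarithm give

$$\partial_jF/\sigma^2_{\gamma^{(j,0)}}\le D_j\le\partial_jF/\sigma^2_{\gamma^{(j,1)}}. \tag{10}$$

Let $\beta^\gamma=\frac12(I-Z)\beta$ be the vector of omitted coefficients. Put $B=|\beta^\gamma|^2$ and $W=\sigma^2+B$, and let $P$ be the coordinate projection on $\mathbb M$.

**Lemma 5 (Bounds at each submodel).** *For every $\gamma$,*

$$D_j\le\frac{\lambda^2\ell_j^2}{W}\quad(j\in\mathbb M),\qquad\sum_{i\in\mathbb T}D_i\ge\frac{B}{\lambda^4W}. \tag{11}$$

*Also $P\ell=\sum_{d\ge1}f_d$, where $f_d$ is a vector of polynomials in $z$ of degree at most $d$, and*

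$$|f_d|\le4\lambda\tau\,d\rho^{d-1}\sqrt B. \tag{12}$$

*In particular $\sum_{j\in\mathbb M}D_j\le16\kappa^6\tau^2\sum_{i\in\mathbb T}D_i$.*

*Proof.* Since $v=\Omega(\beta-u)$ vanishes on the included coordinates,

$$\sigma_\gamma^2-\sigma^2=(\beta-u)'\Omega(\beta-u)=v'\beta^\gamma. \tag{13}$$

The quadratic form is at least $B/\lambda$, because $\beta-u$ agrees with $\beta$ on the omitted coordinates. It is at most $\lambda B$, because $u$ minimizes it among vectors supported on the included coordinates, and $\beta-\beta^\gamma$ is such a vector. Hence $W/\lambda\le\sigma^2_\gamma\le\lambda W$.

For $j\in\mathbb M$, $W$ does not depend on $\gamma_j$. The first bound in (11) therefore follows from (10) and Lemma 4. The same two results give $D_i\ge v_i^2/(\lambda^2W)$ for omitted $i$, and this is trivial for included $i$. By (13) and the Cauchy–Schwarz inequality, $\sum_{i\in\mathbb T}v_i^2\ge B/\lambda^2$. This proves the second bound.

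As $(I+K)g=(I-K)\beta$, equation (8) reads $(I-KZ)(\ell-\beta)=-2K\beta^\gamma$. Since $P\beta=0$ and $Z\beta^\gamma=-\beta^\gamma$, the expansion holds with

$$f_d=-2P(KZ)^{d-1}K\beta^\gamma=2P(KZ)^d\beta^\gamma .$$

The first expression has degree at most $d$. From $K=2(I+\Omega)^{-1}-I$ one obtains

$$\|PK-KP\|\le2\|P\Omega-\Omega P\|=2\|\Omega_{\mathbb{MT}}\|\le2\lambda\tau .$$

The projection $P$ commutes with $Z$ and annihilates $\beta^\gamma$. Moving it through the $d$ factors $K$ gives (12).

Finally, $\sum_dd\rho^{d-1}=(1-\rho)^{-2}\le\lambda^2$, so $|P\ell|^2\le16\lambda^6\tau^2B$. The last claim follows from (11). ∎

We use the following form of hypercontractivity, see O'Donnell (2014, Theorem 9.21). If $f$ is a real polynomial of degree at most $d$ in independent uniform signs and $\theta\ge2$, then $\|f\|_\theta\le(\theta-1)^{d/2}\|f\|_2$.

**Lemma 6 (Bounded vector polynomials).** *Let $1\le\alpha\le s$. Let $f=(f_j)$ be a vector of polynomials of degree at most $d$ in independent uniform signs, with $|f|\le A$ at every sign vector. Then*

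$$\Big(\sum_j\|f_j\|_{2s}^{2\alpha}\Big)^{1/(2\alpha)}\le A\Big(\frac{2s}\alpha-1\Big)^{d/(2\alpha)} .$$

*Proof.* By homogeneity take $A=1$. Let $\theta=2s/\alpha\in[2,2s]$. As $|f_j|\le1$,

$$\|f_j\|_{2s}^{2\alpha}=(\mathbb E|f_j|^{2s})^{2/\theta}\le\|f_j\|_\theta^2\le(\theta-1)^d\,\mathbb Ef_j^2 .$$

Sum over $j$ and use $\sum_jf_j^2\le1$. ∎

**Proof of Theorem 1.** To control the denominator $W$, we condition on the largest omitted coefficient. Number the true regressors so that $|\beta_1|\ge\dots\ge|\beta_r|$. For $1\le i\le r$ put

$$\mathcal E_i=\{\gamma_1=\dots=\gamma_{i-1}=1,\ \gamma_i=0\},\qquad B_i=\sum_{k=i}^r\beta_k^2 .$$

Then $\mathbb P(\mathcal E_i)=2^{-i}$. Outside these events $B=0$, so $D_j=0$ for all $j\in\mathbb M$. Write $\|\cdot\|_{s,i}$ for the $L^s$ norm conditional on $\mathcal E_i$.

On $\mathcal E_i$ one has $\beta_i^2\le B\le B_i$, and the conditional mean of $B$ is at least $B_i/2$. Since $\sum_{k>i}\beta_k^4\le\beta_i^2B_i$, Hoeffding's inequality gives

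$$\mathbb P(B<B_i/4\mid\mathcal E_i)\le\exp\big(-B_i/(8\beta_i^2)\big).$$

Hence, for every $\theta\ge1$,

$$\mathbb E\big[(B_i/B)^\theta\mid\mathcal E_i\big]\le4^\theta+\sup_{t\ge1}t^\theta e^{-t/8}.$$

Because $(\sigma^2+B_i)/W\le B_i/B$, it follows that

$$\|1/W\|_{\theta,i}\le C_\theta/(\sigma^2+B_i). \tag{14}$$

Choose $s'>s$ such that (6) still holds with $s'$ in place of $s$. Given $\mathcal E_i$, the remaining signs are independent and uniform. The triangle inequality, Lemma 6 and (12) give

$$\Big(\sum_{j\in\mathbb M}\|\ell_j\|_{2s',i}^{2\alpha}\Big)^{1/(2\alpha)}
\le4\lambda\tau\sqrt{B_i}\sum_{d\ge1}d\rho^{d-1}\Big(\frac{2s'}\alpha-1\Big)^{d/(2\alpha)}\le C\tau\sqrt{B_i}.$$

The series converges by the choice of $s'$. Apply Hölder's inequality to the first bound in (11), with $1/s=1/s'+1/\theta$, and use (14). With $Q=|\beta|^2/(\sigma^2+|\beta|^2)$, this yields

$$\Big(\sum_{j\in\mathbb M}\|D_j\|_{s,i}^\alpha\Big)^{1/\alpha}\le C\tau^2\frac{B_i}{\sigma^2+B_i}\le C\tau^2Q .$$

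Since $\mu_{s,j}\le\sum_i2^{-i/s}\|D_j\|_{s,i}$, the left side of (7) is at most $C\tau^2Q$, with a new constant. On the other hand, (11), $W\le\sigma^2+|\beta|^2$ and $\mathbb EB=|\beta|^2/2$ give

$$\sum_{i\in\mathbb T}\mu_{1,i}\ge Q/(2\lambda^4)>0 .$$

This proves (7). Every $j$ with $\mu_{s,j}\ge\max_{\mathbb T}\mu_{s,i}$ satisfies $\mu_{s,j}\ge r^{-1}\sum_{\mathbb T}\mu_{1,i}$. By (7), at most $(C\tau^2r)^\alpha$ elements of $\mathbb M$ do so. ∎

## Appendix B: Proof of the lower bounds

Lemma 7 reduces the problem to finding blocks with many large increments. Lemma 8 treats the cascade and Lemma 9 treats the tree. Theorem 2 then follows. By the condition number of a block we mean that of its correlation matrix.

**Lemma 7 (From blocks to designs).** *Let $\kappa_0<\kappa$, $A>1$, $0<\chi<1$ and $c_0>0$. Suppose that for every $d\ge0$ there is a block with condition number at most $\kappa_0$ in which at least $A^d$ coordinates satisfy $\|\partial_jF\|_s\ge c_0\chi^d$. Then*

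$$\bar L_s(r,\kappa,\tau)\ge c(\tau^2r)^\alpha,\qquad\alpha=\frac{\log A}{\log(1/\chi)},$$

*whenever $\tau^2r\ge C$. The constants $c,C>0$ do not depend on $r$ or $\tau$.*

*Proof.* Use design (2) with $\epsilon=\tau(\kappa-\kappa_0)/(\kappa+\kappa_0)$. Its largest canonical correlation is $\epsilon(g'\Omega^{-1}g)^{1/2}\le\epsilon\le\tau$. Hence

$$(1-\epsilon)\operatorname{diag}(I_r,\Omega)\preceq\Sigma\preceq(1+\epsilon)\operatorname{diag}(I_r,\Omega).$$

As $\Omega$ has unit diagonal, 1 lies between its extreme eigenvalues. The condition number of $\Sigma$ is therefore at most $\kappa_0(1+\epsilon)/(1-\epsilon)\le\kappa$, and the design belongs to $\mathcal D(r,\kappa,\tau)$.

Let $k$ be the number of omitted true regressors, so that $r\le\sigma^2_\gamma\le r+k\le2r$. By symmetry, all omitted true regressors have the same residual covariance $v_i$. By (13), $kv_i=\sigma_\gamma^2-r\in[0,k]$, so $|v_i|\le1$. All partial variances are at least $1/\kappa$. Thus (9) and (10) give

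$$\mu_{s,i}\le\kappa/r\qquad(i\in\mathbb T). \tag{15}$$

Next partial out the $r-k$ included true regressors. Then $y$ has variance $r+k$. The block has covariance matrix $\Omega-\epsilon^2(1-k/r)gg'$, and its covariance with $y$ is $\epsilon kr^{-1/2}g$. Let $F$ be the function (1) of the block. The Sherman–Morrison formula gives

$$\sigma^2_\gamma=r+k-\frac{\epsilon^2k^2}{r}\cdot\frac{F}{1-\epsilon^2(1-k/r)F}.$$

The last fraction has derivative at least 1 in $F\in[0,1]$. Hence $D_j\ge\epsilon^2k^2\,\partial_jF/(2r^2)$ for $j\in\mathbb M$. The variable $k$ is independent of the block indicators, and $\|k^2\|_s\ge(\mathbb Ek)^2=r^2/4$. Therefore

$$\mu_{s,j}\ge\epsilon^2\|\partial_jF\|_s/8\qquad(j\in\mathbb M). \tag{16}$$

If $\tau^2r$ is large enough, there is a largest $d\ge0$ with $c_0\chi^d>8\kappa/(\epsilon^2r)$. For this $d$, (15) and (16) give $L_s\ge A^d=\chi^{-\alpha d}$. By maximality, $\chi^{-d}\ge\chi c_0\epsilon^2r/(8\kappa)$, which proves the claim. ∎

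**Lemma 8 (The cascade).** *If $(2s-1)\rho(\kappa)^2>1$, then $\rho$, $b$ and $m$ can be chosen so that the blocks of Section 3.2 satisfy the hypothesis of Lemma 7 with $A\chi>1$.*

*Proof.* Fix $\rho$ with $(2s-1)^{-1/2}<\rho<\rho(\kappa)$, and put $\lambda=(1+\rho)/(1-\rho)$, so that $\lambda^2<\kappa$. The matrix $\Omega$ in (3) has eigenvalues in $[1/\lambda,\lambda]$, and $K=\rho U$. Equation (8) becomes

$$\ell=\psi+\rho UZ\ell. \tag{17}$$

Define $R=\rho\,\psi'Z\ell$. This scalar measures the feedback from a cell to the next level of the construction. The proof shows that averaging over $m$ copies makes the feedback negligible.

*Step 1: the feedback is bounded.* The two terms on the right of (17) are orthogonal, so $|\ell|\ge1$. Also $|Uf|^2\le|f|^2-(\psi'f)^2$ for every vector $f$. Hence

$$|\ell|^2\le1+\rho^2|\ell|^2-R^2,$$

and so $|R|\le\rho$.

*Step 2: the recursion.* In cell $d+1$ put $t=(t_0,t_1,t_2)'=h+\rho HJ'Z\ell$. By (4), equation (17) reads $\ell=Jt+\rho U^\oplus Z\ell$. The new coordinate of $\ell$ is thus $t_0$.

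Let $\ell^{(\nu)}$ and $R^{(\nu)}$ be the solution and the feedback of copy $\nu$ taken alone. They depend only on the signs in that copy. By uniqueness, the restriction of $\ell$ to a copy $\nu$ in group $k$ is

$$t_k\,m^{-1/2}\ell^{(\nu)}. \tag{18}$$

Let $\bar R_k$ be the average of the $R^{(\nu)}$ in group $k$, let $z_0$ be the sign of the new coordinate, and put $X=\operatorname{diag}(\rho z_0,\bar R_1,\bar R_2)$. Then $\rho J'Z\ell=Xt$. Since $\|HX\|\le\rho<1$, we obtain

$$t=(I-HX)^{-1}h,\qquad R=h'Xt. \tag{19}$$

*Step 3: the feedback has mean zero.* We show by induction that $R$ and $-R$ have the same distribution.

In cell 0, the matrix $T=\operatorname{diag}(I_m,-I_m)$ commutes with $Z$, fixes $\psi_0$, and satisfies $TU_0T=-U_0$. Hence $\ell(-z)=T\ell(z)$ and $R(-z)=-R(z)$.

For the inductive step, let $O$ be the $3\times3$ permutation matrix exchanging the last two coordinates. Then $Oh=h$ and $OHO=-H$. Replacing $X$ by $-OXO$ in (19) therefore replaces $t$ by $Ot$ and $R$ by $-R$. The diagonal entries of $X$ are independent and, by induction, symmetric, and the last two are identically distributed. So $X$ and $-OXO$ have the same distribution.

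*Step 4: moments grow.* If $\bar R_1=\bar R_2=0$, then (19) gives

$$t_0=b,\qquad t_1=a(1+\rho bz_0),\qquad t_2=a(1-\rho bz_0).$$

For these values and $k=1,2$, the mean of $|t_k|^{2s}$ over $z_0$ is $2^{-s}\Lambda(b)$, where

$$\Lambda(b)=(1-b^2)^s\,\frac{(1+\rho b)^{2s}+(1-\rho b)^{2s}}2
=1+s\big((2s-1)\rho^2-1\big)b^2+O(b^4).$$

Thus $\Lambda(b)>1$ for all small $b>0$.

Now condition on the signs in any one copy $\nu$. The sign $z_0$ remains uniform. The other feedbacks remain independent and centred, and all feedbacks are bounded by 1. Hence $\bar R_1$ and $\bar R_2$ have conditional second moments at most $1/m$. By (19), $|t_k|^{2s}$ is a Lipschitz function of the diagonal of $X$ on $[-\rho,\rho]^3$, with a constant depending only on $\rho$ and $s$. Therefore, uniformly in $d$ and in the conditioning signs,

$$\mathbb E\big[|t_k|^{2s}\mid\text{signs in copy }\nu\big]\ge2^{-s}\big(\Lambda(b)-C_{\rho,s}\,m^{-1/2}\big).$$

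For any small $b$, and then any sufficiently large $m$, the right side is at least $(\zeta/2)^s$ for some $\zeta\in(1,2)$.

Mark the first coordinate of cell 0, and all its $(2m)^d$ copies in cell $d$. In cell 0, the identity $\psi_0'\ell=1$ and symmetry among the first $m$ coordinates give $\mathbb E\ell_1=m^{-1/2}$. So $\|\ell_1^2\|_s\ge1/m$. By (18) and the conditional bound, each level multiplies $\|\ell_j^2\|_s$ by at least $\zeta/(2m)$. Lemma 4 now gives

$$\|\partial_jF\|_s\ge\frac1{\lambda m}\Big(\frac\zeta{2m}\Big)^d$$

for every marked $j$. We may take $A=2m$ and $\chi=\zeta/(2m)$, so that $A\chi=\zeta>1$.

*Step 5: standardization.* It remains to bound the condition number of the correlation matrix. Checking on the three possible eigenvalues of $U$ shows that

$$\Omega=I-\frac{2\rho}{1-\rho^2}U+\frac{2\rho^2}{1-\rho^2}U^2 .$$

When a coordinate $j$ is created, $U_{jj}=0$, and $(U^2)_{jj}$ equals $1-1/m$ or $1-b^2$. By (4),

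$$U_{d+1}^2=JH^2J'+(U^\oplus)^2 .$$

At each later level, row $j$ of $J$ has at most one nonzero entry, equal to $m^{-1/2}$ times the current value of $\psi_j$. That level therefore changes $U_{jj}$ and $(U^2)_{jj}$ by at most $\psi_j^2/m$. It also multiplies $\psi_j^2$ by $a^2/m\le1/2$. The total change is at most $2/m$, and so

$$\Omega_{jj}=\frac{1+\rho^2}{1-\rho^2}+O\big(b^2+m^{-1}\big)$$

uniformly in $j$ and $d$. The condition number of the correlation matrix is at most

$$\lambda^2\,\frac{\max_j\Omega_{jj}}{\min_j\Omega_{jj}}=\lambda^2\big(1+O(b^2+m^{-1})\big).$$

For small $b$ and large $m$ this is bounded by some $\kappa_0<\kappa$. These choices are compatible with those of Step 4. ∎

**Lemma 9 (The tree).** *The block of Section 3.3 has condition number at most $1+6m^3$. Each of the $2^{d+1}$ edges $e$ that end at a leaf satisfies*

$$\|\partial_eF\|_s\ge\frac{1}{3(1+2m^3)^2}\Big(2^{-1/s}\exp(-12/m)\Big)^d .$$

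*Proof.* By (5), $\Omega\succeq m^{-3}I$, and $\Omega$ has constant diagonal $2+m^{-3}$. Each row has at most four other nonzero entries, all equal to $\pm1$. The eigenvalues therefore lie in $[m^{-3},6+m^{-3}]$, which proves the first claim.

Let $o=\nu_0,\dots,\nu_{d+1}$ be the path whose last edge is $e$. Call an edge *open* if its regressor is included. Since $\partial_eF$ does not depend on $\gamma_e$, we keep $e$ closed. Let $\mathcal A$ be the event that the other $d$ edges of the path are open, so that $\mathbb P(\mathcal A)=2^{-d}$.

*Step 1: a product formula.* Given the included regressors, the vertex variables have covariance matrix $G=(I+m^3\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of the open edges. The leaf $\nu_{d+1}$ is isolated, so the partial covariance of $x_e$ and $\xi_o$ is $G_{\nu_do}$. The partial variance of $x_e$ is at most 3. By (9),

$$\partial_eF\ge G_{\nu_do}^2/3. \tag{20}$$

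For a vertex $\nu$, define

$$\mathcal C_\nu=\min_{f(\nu)=1}\Big\{\sum_{\nu'}f(\nu')^2+m^3\sum_{(\nu',\nu'')\text{ open}}\big(f(\nu')-f(\nu'')\big)^2\Big\},$$

where $f$ and both sums are restricted to the subtree rooted at $\nu$. At the root, the minimizer is $f=G_{\cdot o}/G_{oo}$ and $\mathcal C_o=1/G_{oo}$. Testing with the indicator of $o$ gives $\mathcal C_o\le1+2m^3$.

On $\mathcal A$, for $1\le k\le d$, the value $f(\nu_k)$ of this minimizer minimizes

$$m^3\big(f(\nu_{k-1})-f(\nu_k)\big)^2+\mathcal C_{\nu_k}f(\nu_k)^2 .$$

Hence $f(\nu_k)=f(\nu_{k-1})/(1+m^{-3}\mathcal C_{\nu_k})$, and so

$$\log G_{\nu_do}\ge-\log(1+2m^3)-m^{-3}\sum_{k=1}^d\mathcal C_{\nu_k}. \tag{21}$$

*Step 2: $\mathbb E[\mathcal C_{\nu_k}\mid\mathcal A]\le6m^2$.* Consider the cluster formed by $\nu_k$ and the descendants joined to it by open edges. Count levels from $\nu_k$. Call a cluster vertex *long* if its level is between 1 and $m$ and it has a descendant in the cluster at level $2m$.

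For a cluster vertex $\nu'$, let $n(\nu')$ be the number of long vertices on the path from $\nu_k$ to $\nu'$, including $\nu'$. Use the test function $f=1-n(\cdot)/m$ on the cluster, and $f=0$ elsewhere. It takes values in $[0,1]$, equals 1 at $\nu_k$, and vanishes from level $2m$ on. It changes across an open edge only when the lower end is long, and then by $1/m$. Therefore

$$\mathcal C_{\nu_k}\le\#\{\text{cluster vertices at levels }0,\dots,2m-1\}+m\cdot\#\{\text{long vertices}\}.$$

Condition on $\mathcal A$. At level $i$, at most one cluster vertex lies on the fixed path. Each of the at most $i$ earlier side branches contributes at most $1/2$ in expectation, because its first edge is open with probability $1/2$ and the mean number of open edges below a vertex is at most 1. The first count thus has mean at most $\sum_{i<2m}(1+i/2)\le3m^2$.

Let $\pi_i$ be the probability that a vertex of the infinite binary tree has an open downward path of length $i$. Then $\pi_0=1$ and $\pi_{i+1}=\pi_i(1-\pi_i/4)$. So $1/\pi_{i+1}\ge1/\pi_i+1/4$, and $\pi_m\le4/m$. A cluster vertex at level $i\le m$ off the fixed path is long with conditional probability at most $\pi_m$. Each of these levels therefore contains on average at most $1+(m/2)(4/m)=3$ long vertices. The second count has mean at most $3m$, which proves the claim.

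*Step 3: conclusion.* By (21), Step 2 and Jensen's inequality,

$$\mathbb E\big[G_{\nu_do}^{2s}\mid\mathcal A\big]\ge(1+2m^3)^{-2s}\exp(-12sd/m).$$

Combining this with (20) and $\mathbb P(\mathcal A)=2^{-d}$ proves the lemma. ∎

**Proof of Theorem 2.** For part (1), take $\Omega=I_{2^d}$ and $g=2^{-d/2}\mathbf 1$. Then $\partial_jF=2^{-d}$, and Lemma 7 applies with $\kappa_0=1$, $A=2$ and $\chi=1/2$.

Part (2) follows from Lemmas 7 and 8, because $A\chi>1$ means $\alpha>1$.

For part (3), take $m=\lfloor\kappa^{1/3}/2\rfloor$. For $\kappa\ge8$ one has $m\ge\kappa^{1/3}/4$ and $1+6m^3<8m^3\le\kappa$. Lemmas 7 and 9, with $A=2$, give the exponent

$$\frac{\log2}{s^{-1}\log2+12/m}\ge\frac s{1+18s/m}\ge\frac s{1+72s\kappa^{-1/3}} .$$

Taking $C\ge1$, the bound also holds with the smaller exponent on the right. ∎
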